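# Towards the Exact Excess Risk of Lookahead: Why It Beats Every Learning Rate Schedule of SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou et al. (NeurIPS 2021) bounded the excess risk of lookahead on strongly convex problems and argued from their upper bounds that it improves on SGD. Assuming in addition a Lipschitz Hessian, we replace their bound by an exact leading term with a dimension-free remainder. We also determine the smallest asymptotic excess risk that the last iterate of multi-pass SGD can reach with any deterministic learning rates of at most $1/L$. For every interpolation parameter $\alpha\in(0,1)$, a stagewise lookahead goes strictly below it, on every problem whose gradient noise meets two eigenspaces of the Hessian. The gain is a bounded factor when the training horizon is known. When it is unknown, the gain can be of order $\kappa/\log\kappa$, where $\kappa$ is the condition number.

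## 1 Introduction

Lookahead [2] runs several SGD steps on fast weights, moves its slow weights a fraction $\alpha$ of the way to the result, and restarts from there. The choice $\alpha=1$ gives SGD.

Zhou et al. [1, Theorems 1–2 and Corollary 1] analyzed its expected excess risk $\mathcal E$ for $\lambda$-strongly convex, $L$-smooth losses with gradients bounded by $G$. With $n$ examples, $N$ gradient steps in $T$ loops, $\kappa=L/\lambda$ and $\alpha>1/2$, their result is

$$\mathcal E\lesssim \frac{G^2}{\lambda n}+\frac{\kappa G^2}{(2\alpha-1)\lambda N}+\frac{L\,\mathbb E|\theta_0-\theta_{\mathcal S}|^2}{T^{2\alpha}},\tag{1}$$

where $\theta_{\mathcal S}$ is the empirical minimizer. A comparison of upper bounds at different values of $\alpha$ cannot show that lookahead is better. It also leaves open whether SGD could catch up by changing its learning rates.

**Contributions.** Let $H$ and $\Sigma$ be the Hessian and the gradient covariance at the population optimum, and let $d_*=\operatorname{tr}(H^{-1}\Sigma)$.

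First, we compute the leading term of $\mathcal E$ for lookahead, with a non-asymptotic two-sided remainder that is valid for every schedule (Theorem 1).

Second, we show that the best SGD schedule has

$$\mathcal E\sim\frac{d_*}{2n}+\frac{J_{\rm SGD}^2}{2N},\qquad J_{\rm SGD}=\int_0^\infty\sqrt{\operatorname{tr}(He^{-2uH}\Sigma)}\,du.$$

Lookahead attains the same expression with a constant $J_{\rm LA}$ satisfying

$$d_*\le J_{\rm LA}^2<J_{\rm SGD}^2\le G^2/\lambda,$$

unless the noise lies in a single eigenspace of $H$ (Theorems 2 and 3). This removes the factor $\kappa$ from the leading term of (1). It also separates the actual risks of the two algorithms, problem by problem.

Third, we give explicit schedules that use only $\lambda$ and $L$, and we quantify the advantage with and without a known horizon (Theorems 4–6).

## 2 Related Work

**Lookahead.** Zhang et al. [2] showed that lookahead has a smaller stationary variance than SGD on a noisy quadratic when both use the same constant learning rate. Li and Lei [3] removed the bounded-gradient assumption from the upper bounds of [1]. Khaled et al. [4] studied the role of the outer learning rate in convergence bounds for local SGD. Agarwala [5] proved that an outer rate above one can converge faster than SGD with its best constant rate in a linear regression model. These works do not compare the population risk of lookahead with that of all SGD schedules.

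**Learning rate schedules.** Jain et al. [6] obtained the optimal worst-case order $G^2/(\lambda N)$ for the last iterate. For least squares, Ge et al. [7] showed that step decay is statistically optimal up to a logarithm, and that horizon-free schedules are much worse infinitely often. Pan et al. [8] allocate steps among eigenvalue scales by a square-root rule. Cumulative learning rate is used as a time variable in [9], and schedules for linear models are optimized variationally in [10]. Our formula for $J_{\rm SGD}$ builds on these ideas. Our lower bound covers non-quadratic losses, reused data, and schedules that are not assumed to admit a linearization.

**Stability and linearization.** Linearizing stochastic approximation is classical [11, 12]. Vary et al. [13] bound the risk of multi-pass SGD through an effective dimension such as $d_*$ when a suitable preconditioner is used. To handle data reuse, we use the stability recursions of [14, 15] and a second-moment argument from [16, 17].

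## 3 Notations and Preliminaries

Let $\mathcal S=(z_1,\dots,z_n)$ be i.i.d., $F(\theta)=\mathbb E\ell(\theta;z)$ and $F_{\mathcal S}(\theta)=\frac1n\sum_j\ell(\theta;z_j)$. Let $\theta^*$ minimize $F$, and put

$$H=\nabla^2F(\theta^*),\qquad \Sigma=\operatorname{Cov}\nabla\ell(\theta^*;z),\qquad \sigma^2=\operatorname{tr}\Sigma>0.$$

We write $|\cdot|$ for the Euclidean norm, $\langle x,y\rangle_H=x^\top Hy$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The letter $C$ denotes absolute constants. For a function $\varphi$ on $[\lambda,L]$, define the Hilbert seminorm

$$\|\varphi\|_*^2=\operatorname{tr}\big(\varphi(H)^2H^{-1}\Sigma\big).$$

Thus $\|1\|_*^2=d_*\le G^2/\lambda$. We call a problem *anisotropic* if $\Sigma$ has positive trace on at least two eigenspaces of $H$. This holds, for example, if $\Sigma\succ0$ and $H$ is not a multiple of the identity.

**Algorithm.** A *schedule* splits the steps $1,\dots,N$ into consecutive loops $I_1,\dots,I_T$. It specifies deterministic rates $\eta_i\in[0,1/L]$ and parameters $\alpha_t\in(0,1]$. Loop $t$ sets $v=\theta_{t-1}$ and performs

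$$v\leftarrow v-\eta_i\nabla\ell(v;z_{j_i})\quad(i\in I_t),\qquad\text{then}\qquad\theta_t=(1-\alpha_t)\theta_{t-1}+\alpha_tv.$$

The indices $j_i$ are independent and uniform on $\{1,\dots,n\}$, and $\theta_0$ is fixed. As in the stagewise algorithms of [1], the parameters may change during training. The excess risk is $\mathcal E=\mathbb EF(\theta_T)-F(\theta^*)$.

**Assumption 1** (in force throughout). Each loss satisfies $\lambda I\preceq\nabla^2\ell\preceq LI$ on $\mathbb R^d$ and has an $M$-Lipschitz Hessian. Also, $|\nabla\ell|\le G$ at $\theta^*$ and at all points the algorithm can reach.

Such a $G$ exists whenever $G_*=\sup_z|\nabla\ell(\theta^*;z)|$ is finite. Indeed, each gradient step is a $(1-\lambda\eta)$-contraction, so all iterates stay within $\max\{|\theta_0-\theta^*|,G_*/\lambda\}$ of $\theta^*$.

## 4 Excess Risk Analysis of Lookahead

### 4.1 The Exact Leading Term

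For $h\in[\lambda,L]$ and $i\in I_t$, define

$$P_t(h)=\prod_{t'>t}\Big(1-\alpha_{t'}+\alpha_{t'}\prod_{j\in I_{t'}}(1-\eta_jh)\Big),\qquad w_i(h)=\alpha_t\eta_ih\,P_t(h)\prod_{j\in I_t,\,j>i}(1-\eta_jh).$$

The number $w_i(h)$ is the weight of the $i$-th sampled example in a direction of curvature $h$. The weights are nonnegative, $w_i(h)/h$ is nonincreasing in $h$, and telescoping gives $\sum_iw_i=1-P_0$. Set

$$V=\sum_{i=1}^N\|w_i\|_*^2.$$

To describe the remainder, attach a number $q$ to each iterate. It equals $1$ at $\theta_0$. A gradient step maps $q$ to $(1-\lambda\eta)q+(\lambda\eta)^2$, and a slow update interpolates the values of $q$ as it does the iterates.

Let $q_i$ belong to the point $x_i$ where the $i$-th gradient is evaluated. The output has $q_{\rm out}=P_0(\lambda)+\sum_iw_i(\lambda)\lambda\eta_i$. Put

$$\rho=q_{\rm out}+\max_iw_i(\lambda)+\sum_iw_i(\lambda)q_i,\qquad K=\Big(\kappa+\frac{MG}{\lambda^2}\Big)\frac{G\sqrt L}{\lambda}.$$

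**Theorem 1.** *For every schedule and every $n$,*

$$\Big|\sqrt{2\mathcal E}-\sqrt{d_*/n+V}\Big|\le CK(\rho+1/n).$$

Hence $\mathcal E\sim d_*/(2n)+V/2$ whenever $V\asymp1/N$, $\rho=o(N^{-1/2})$ and $n,N\to\infty$. In this regime the statistical term is the same for all schedules, and lookahead can gain only through the optimization term $V$.

### 4.2 The Best Possible SGD

Let $e_u(h)=he^{-uh}$ and $f(u)=\|e_u\|_*$, so that $J_{\rm SGD}=\int_0^\infty f$.

**Theorem 2.** *Fix a problem and $\theta_0\ne\theta^*$, and let $n,N\to\infty$ at arbitrary relative speeds. Every sequence of schedules with $\alpha_t\equiv1$ satisfies*

$$\mathcal E\ge(1-o(1))\Big(\frac{d_*}{2n}+\frac{J_{\rm SGD}^2}{2N}\Big).$$

The rates may depend on the distribution, on $\theta_0$, and on $n$ and $N$. They need not be monotone, and nothing is assumed about $\rho$.

### 4.3 Lookahead Is Strictly Better

The *mass* of a loop is the sum of its rates. A *layout* consists of $T\ge0$ loops with parameters $\alpha_t\in(0,1]$ and masses $s_t\in(0,\infty)$. They follow an initial SGD stage, which we represent by $\alpha_0=1$ and $s_0=\infty$. Define

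$$\Pi_t(h)=\prod_{t'>t}(1-\alpha_{t'}+\alpha_{t'}e^{-hs_{t'}}),\qquad J_{\rm LA}=\sum_{t=0}^T\alpha_t\int_0^{s_t}\|e_u\Pi_t\|_*\,du.$$

**Theorem 3.** *Fix a problem and any layout.*

1. *We have $d_*\le J_{\rm LA}^2\le J_{\rm SGD}^2\le\sigma^2/\lambda$. If the problem is anisotropic and some $\alpha_t<1$, then $J_{\rm LA}<J_{\rm SGD}$.*
2. *For every $\epsilon>0$ there are schedules, each consisting of an SGD stage followed by the loops of the layout, such that as $n,N\to\infty$,*

$$\mathcal E\le(1+o(1))\Big(\frac{d_*}{2n}+\frac{J_{\rm LA}^2+\epsilon}{2N}\Big).$$

The case $T=0$ shows that Theorem 2 is sharp.

**Corollary 1.** *Fix an anisotropic problem, $\theta_0\neq\theta^*$, $\alpha\in(0,1)$ and $\nu>0$. There is $c>0$ such that, for all sufficiently large $N$ and all $n\ge N/\nu$, a stagewise lookahead with parameter $\alpha$ satisfies*

$$\mathcal E_{\rm lookahead}\le(1-c)\inf_{\text{SGD schedules}}\mathcal E.$$

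*Both algorithms use $n$ examples and $N$ gradient evaluations.*

The reason is as follows. Under SGD, an example followed by mass $u$ has weight profile $e_u$, so it is useful mainly for curvatures near $1/u$. Interpolation replaces this profile by a mixture of profiles, which lets one example serve a wider range of curvatures. The gain is the slack in the triangle inequality for that mixture.

## 5 Stagewise Lookahead without Spectral Knowledge

The schedules in Theorem 3 depend on $H$ and $\Sigma$. Those below depend only on $\lambda$ and $L$. By a *warm-up* we mean initial SGD steps with $\eta_i=2/(\lambda(i+4\kappa))$.

### 5.1 Known Horizon

Let $m=\lceil\log_2\kappa\rceil+2$, $T=\lceil\log_2(\kappa m^2)\rceil$, $k\ge9m\kappa$ and $N=(T+1)k$. Run $k$ warm-up steps. Then run $T$ loops of length $k$ with $\alpha=1/2$ and rates

$$\eta^{(t)}_\tau=\frac{2^{T-t}}{3mL}(4^{1/k}-1)\,4^{1-\tau/k},\qquad\tau=1,\dots,k.\tag{2}$$

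The rate falls by a factor of about four within each loop and roughly doubles at each slow update.

**Theorem 4.** *On every problem, this schedule satisfies*

$$\sqrt{2\mathcal E}\le\sqrt{d_*\Big(\frac1n+\frac RN\Big)}+CK\Big(\frac1n+\frac\kappa k\Big),$$

*where*

$$R=(T+1)\Big(1+\frac1m\Big)^2\Big(0.1527\,e^{9m\kappa/k}+\frac2{m^2}\Big).$$

*In particular $R\le C\log(2\kappa)$, and $R\le0.221\log\kappa$ when $\kappa$ and $k/(m\kappa)$ are large.*

**Theorem 5.**

1. *For every sufficiently large $\kappa$, there is a quadratic problem with $J_{\rm SGD}^2\ge0.249\,d_*\log\kappa$.*
2. *On any problem, every sequence of lookahead schedules with rates at most $1/(2L)$ and $P_0(\lambda)\to0$ satisfies $\liminf NV\ge J_{\rm SGD}^2/18$.*

On the problem in part 1, the optimization term of schedule (2) is asymptotically at most $0.89$ times that of SGD tuned with full knowledge of the distribution. By part 2, the order $\log\kappa$ in Theorem 4 is optimal among these lookahead schedules.

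### 5.2 Unknown Horizon

Now a single infinite schedule must perform well at every slow update. We give both algorithms the same update times $N_t=t^3$.

**Theorem 6.**

1. *There is a schedule with $\alpha_t=\min\{1,6/t\}$ such that, on every problem, as $n,t\to\infty$,*

$$\mathcal E(\theta_t)\le(1+o(1))\frac{d_*}2\Big(\frac1n+\frac{C\log(2\kappa)}{N_t}\Big).$$

2. *For each $\kappa\ge2$ there is a two-dimensional quadratic problem with the following property. Every SGD schedule that is not identically zero has infinitely many $t$ with $\mathcal E(\theta_t)\ge\kappa d_*/(600N_t)$ for all $n\ge2$.*

At these times, and for $n\asymp N_t$, the two risks differ by a factor of order at least $\kappa/\log\kappa$. Part 2 is a version, for prescribed update times, of the obstruction found in [7].

## 6 Conclusion

On anisotropic problems satisfying Assumption 1, interpolation gives an improvement in excess risk that no deterministic schedule with rates at most $1/L$ can reproduce. Finding the best layout, and hence the exact size of the improvement, remains open.

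The appendices are arranged as follows. Appendix A describes the scope of the results, and Appendix B collects three lemmas. Appendices C and D prove the results of Sections 4 and 5.

## A Limitation Discussion

We add a Lipschitz Hessian to the strongly convex setting of [1], and we do not treat its convex or PL settings. The comparisons with SGD are asymptotic, and the constants $0.221$ and $0.249$ are established only for very large $\kappa$. Our schedules use long inner loops with varying rates, so they do not explain the benefit of a small fixed loop length.

As in (1), the output is the last slow weight, and SGD means the case $\alpha=1$ with batch size one. Other output rules lie outside the comparison. For instance, Polyak–Ruppert averaging attains the constant $d_*$ on streaming data [11]. Likewise, Theorem 6 does not let SGD report an older checkpoint.

## B Auxiliary Lemmas

If $\mathbb E[\chi\mid y]=0$, then

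$$\|y+\chi\|_4^2\le\|y\|_4^2+4\|\chi\|_4^2.\tag{3}$$

This follows from the Cauchy–Schwarz inequality after taking expectations in

$$|y+\chi|^4\le|y|^4+4|y|^2\langle y,\chi\rangle+8|y|^2|\chi|^2+3|\chi|^4.$$

Write $\bar g=\nabla F_{\mathcal S}(\theta^*)$ and $b(v)=\nabla F_{\mathcal S}(v)-\bar g-H(v-\theta^*)$. By (3), $\|\bar g\|_4^2\le4G^2/n$.

**Lemma 1.** *Let $v$ be an iterate with attached number $q$. Let $v^j$ be the same iterate when $z_j$ is replaced by an independent copy and the sampled indices are kept. Then:*

- *(a) $\|v-\theta^*\|_4^2\le C(G/\lambda)^2(q+1/n)$.*
- *(b) $\|v-v^j\|_1\le2G/(\lambda n)$ and $\|v-v^j\|_2\le3(G/\lambda)(q+1/n)$.*
- *(c) $\|b(v)\|_2\le C(\kappa+MG/\lambda^2)G(q+1/n)$.*

*Proof.* (a) A stochastic step is a full gradient step on $F_{\mathcal S}$ plus conditionally centered noise of norm at most $2\eta G$. By (3),

$$\|v_+-\theta_{\mathcal S}\|_4^2\le(1-\lambda\eta)\|v-\theta_{\mathcal S}\|_4^2+16\eta^2G^2.$$

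We have $|\theta_0-\theta_{\mathcal S}|\le G/\lambda$, and convexity of $\|\cdot\|_4^2$ handles the slow updates. Induction gives $\|v-\theta_{\mathcal S}\|_4^2\le16(G/\lambda)^2q$. Now use $|\theta_{\mathcal S}-\theta^*|\le|\bar g|/\lambda$.

(b) The distance $D=|v-v^j|$ obeys $D_+\le(1-\lambda\eta)D+2\eta G\mathbf 1\{j_i=j\}$, where the indicator is independent of $D$. Induction gives $\mathbb ED\le2G/(\lambda n)$. Consequently,

$$\mathbb ED_+^2\le(1-\lambda\eta)\mathbb ED^2+\frac{8\eta G^2}{\lambda n^2}+\frac{4\eta^2G^2}n.$$

A second induction gives $\mathbb ED^2\le(G/\lambda)^2(8/n^2+4q/n)$. Slow updates preserve both bounds by convexity.

(c) Let $\psi(\theta;z)=\nabla\ell(\theta;z)-\nabla\ell(\theta^*;z)-\nabla F(\theta)$. This function is centered in $z$, is $2L$-Lipschitz in $\theta$, and vanishes at $\theta^*$. We have

$$b(v)=\big[\nabla F(v)-H(v-\theta^*)\big]+\frac1n\sum_j\psi(v;z_j).$$

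The bracket has norm at most $M|v-\theta^*|^2/2$.

Put $D_2=\max_j\|v-v^j\|_2$ and $\psi_j=\psi(v^j;z_j)$. For $j\ne l$, let $v^{jl}$ be the iterate with both examples replaced. Then

$$\mathbb E\langle\psi_j,\psi_l\rangle=\mathbb E\big\langle\psi_j-\psi(v^{jl};z_j),\ \psi_l-\psi(v^{jl};z_l)\big\rangle\le4L^2D_2^2,$$

because each added term vanishes on integrating over $z_j$ or $z_l$. Also $\|\psi(v;z_j)-\psi_j\|_2\le2LD_2$. Hence

$$\Big\|\frac1n\sum_j\psi(v;z_j)\Big\|_2\le4LD_2+\frac{2L}{\sqrt n}\|v-\theta^*\|_2.$$

Parts (a) and (b) finish the proof. □

**Lemma 2.** *Suppose $N_0$ warm-up steps are followed by loops with rates at most $\bar\eta$. Let $Q(h)$ be the product of the factors that these later loops contribute to $P_0(h)$. Then*

$$\rho\le C\Big(\frac\kappa{N_0}+\lambda\bar\eta\Big),\qquad\sum_{i\le N_0}w_i(h)^2\le\frac{2h\,Q(h)^2}{\lambda N_0}.$$

*Proof.* Put $a=4\kappa$ and $B=N_0+a$. Let $\tilde w_i$ be the weights of the warm-up alone, so that $w_i=Q\tilde w_i$. Telescoping gives

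$$\tilde w_i(\lambda)=\frac{2(i+a-1)}{B(B-1)}\le\frac2B.$$

Therefore $\sum_i\tilde w_i(h)^2\le\max_i\tilde w_i(h)\le2h/(\lambda B)$, which is the second claim.

After $i$ warm-up steps we have $q\le a/(i+a)$. This follows by induction, since $a\ge4$ implies $\frac{j-2}j\frac a{j-1}+\frac4{j^2}\le\frac aj$ for $j=i+a$. Thus $\sum_{i\le N_0}w_i(\lambda)q_i\le2a/B$.

Every later value of $q$ is at most $\max\{a/B,\lambda\bar\eta\}$. The later weights $w_i(\lambda)$ are at most $\lambda\bar\eta$ and sum to at most one. This bounds $\rho$. □

**Lemma 3.** *Given parameters $\alpha_t$ and masses $s_t$, let $\beta_t$ be independent Bernoulli$(\alpha_t)$ variables. Put $X_t=\sum_{t'>t}\beta_{t'}s_{t'}$ and $p_t(x)=\mathbb P(X_t\le x)$. Then $e_u\Pi_t=\mathbb E\,e_{u+X_t}$, and for measurable $g\ge0$,*

$$\alpha_t\int_0^{s_t}\mathbb Eg(u+X_t)\,du=\int_0^\infty g(x)\big(p_t(x)-p_{t-1}(x)\big)\,dx.\tag{4}$$

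*In a schedule with these masses, a step $i$ of loop $t$ that is followed by mass $u$ within its loop satisfies*

$$0\le w_i\le\alpha_t\eta_i\,e_u\Pi_t.\tag{5}$$

*Proof.* Independence gives $\Pi_t(h)=\mathbb Ee^{-hX_t}$. Since $X_{t-1}=X_t+\beta_ts_t$,

$$p_t(x)-p_{t-1}(x)=\alpha_t\mathbb P(X_t\le x<X_t+s_t),$$

and (4) follows by Fubini's theorem. Inequality (5) follows from $0\le1-\eta h\le e^{-\eta h}$. □

## C Proof of the Results in Sec. 4

### C.1 Proof of Theorem 1

Let $\xi_i=\nabla\ell(\theta^*;z_{j_i})$ and $b_i=b(x_i)$. Write the $i$-th gradient as $H(x_i-\theta^*)+\xi_i+\zeta_i+b_i$. This defines a martingale difference $\zeta_i$ with $\|\zeta_i\|_2\le L\|x_i-\theta^*\|_2$. Unrolling the algorithm gives

$$\theta_T-\theta^*=P_0(H)(\theta_0-\theta^*)-\sum_iw_i(H)H^{-1}(\xi_i+\zeta_i+b_i).\tag{6}$$

**Step 1. The linear term.** We have $\mathbb E\xi_i\xi_i^\top=\Sigma$ and $\mathbb E\xi_i\xi_l^\top=\Sigma/n$ for $i\ne l$. Hence

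$$\mathbb E\Big|\sum_iw_i(H)H^{-1}\xi_i\Big|_H^2=\frac{\|1-P_0\|_*^2}n+\Big(1-\frac1n\Big)V.\tag{7}$$

Since $V\le d_*$, the square root of (7) differs from $\sqrt{d_*/n+V}$ by at most $\sqrt{d_*}(P_0(\lambda)+1/n)\le K(\rho+1/n)$.

**Step 2. The other terms.** The initial term in (6) has norm at most $\rho G/\lambda$. The operator norm of $w_i(H)H^{-1}$ is at most $w_i(\lambda)/\lambda$. By Lemma 1(c), the sum involving $b_i$ has $L^2$ norm at most

$$C\Big(\kappa+\frac{MG}{\lambda^2}\Big)\frac G\lambda(\rho+1/n).$$

By orthogonality and Lemma 1(a), the sum involving $\zeta_i$ has $L^2$ norm at most

$$C\kappa\frac G\lambda\Big(\sum_iw_i(\lambda)^2(q_i+1/n)\Big)^{1/2}\le C\kappa\frac G\lambda(\rho+1/n).$$

Passing to the $H$-norm costs a factor $\sqrt L$.

**Step 3. Excess risk.** For $\delta=\theta_T-\theta^*$, Taylor's theorem gives $\big|2(F(\theta_T)-F(\theta^*))-|\delta|_H^2\big|\le M|\delta|^3/3$. Therefore

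$$\Big|\sqrt{2(F(\theta_T)-F(\theta^*))}-|\delta|_H\Big|\le\frac{M|\delta|^2}{3\sqrt\lambda}.$$

By Lemma 1(a), the right side has $L^2$ norm at most $CK(\rho+1/n)$. The triangle inequality combines the three steps. □

### C.2 Proof of Theorem 2

Let $v_i$ be the SGD iterate after $i$ steps, and put

$$\delta_i=v_i-\theta^*,\qquad a_i=\mathbb E|\delta_i|^2,\qquad u_i=\sum_{j>i}\eta_j,\qquad\varepsilon^2=\frac1n+\frac1N.$$

It suffices to consider subsequences on which $\mathcal E=O(\varepsilon^2)$, and hence $a_N=O(\varepsilon^2)$. Fix $A>0$. Implicit constants may depend on $A$ and on the problem.

**Step 1. Small risk forces small final steps.** Let $y=\delta_i+\eta_i\xi_i$. Co-coercivity of the sampled gradient and $\eta_i\le1/L$ give $|y|^2\le\langle y,\delta_{i-1}\rangle$. The conditional mean of $\xi_i$ is $\bar g$, and $|\delta_{i-1}|\le G/\lambda$. It follows that

$$\eta_i\sigma\le\sqrt{a_i}+\|y\|_2\le\sqrt{a_i}+\Big[\frac G\lambda\Big(\sqrt{a_i}+\frac\sigma{L\sqrt n}\Big)\Big]^{1/2}.\tag{8}$$

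Next, for $v=\theta^*+\delta$ we have

$$2\langle\delta,\nabla F_{\mathcal S}(v)\rangle\le3L|\delta|^2+|\bar g|^2/L,\qquad|\nabla\ell(v;z)|^2\ge\tfrac12|\nabla\ell(\theta^*;z)|^2-L^2|\delta|^2.$$

Expand $|\delta_i|^2$ and use these bounds. With $\hat a_i=a_i+\sigma^2/(4L^2n)$, the result is

$$\hat a_i\ge(1-4L\eta_i)\hat a_{i-1}+\eta_i^2\sigma^2/2.\tag{9}$$

We argue backwards from $i=N$. Suppose $u_i<A$ and $\hat a_i\le e^{8Lu_i}\hat a_N$. For large $n$ and $N$, inequality (8) gives $\eta_i\le1/(8L)$. Then $1-4L\eta_i\ge e^{-8L\eta_i}$, and (9) gives $\hat a_{i-1}\le e^{8Lu_{i-1}}\hat a_N$.

If $u_0<A$, this induction would give $a_0=O(\varepsilon^2)$, contradicting $\theta_0\ne\theta^*$. So there is a largest index $r$ with $u_r\ge A$. The induction and the unrolled form of (9) yield

$$u_r\le A+\frac1{8L},\qquad\max_{i\ge r}a_i=O(\varepsilon^2),\qquad\sum_{i>r}\eta_i^2=O(\varepsilon^2).\tag{10}$$

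**Step 2. Linearization after step $r$.** Set

$$P=\prod_{i>r}(I-\eta_iH),\qquad U=-H^{-1}\bar g,\qquad Y=-\sum_{i>r}w_i(H)H^{-1}(\xi_i-\bar g).$$

As in (6),

$$\delta_N=P\delta_r+(I-P)U+Y-W,\qquad W=\sum_{i>r}w_i(H)H^{-1}(\zeta_i+b_i).$$

The operator norm of $w_i(H)H^{-1}$ is at most $\eta_i$. By (10), the martingale part of $W$ has $L^2$ norm $O(\varepsilon^2)$.

Let $H_{\mathcal S}=\nabla^2F_{\mathcal S}(\theta^*)$. Then $\mathbb E\|H_{\mathcal S}-H\|_{\rm op}^2\le dL^2/n$, and

$$|b_i|\le\min\Big\{2L|\delta_{i-1}|,\ \|H_{\mathcal S}-H\|_{\rm op}|\delta_{i-1}|+\tfrac M2|\delta_{i-1}|^2\Big\}.$$

For $i>r$ this gives $\|b_i\|_2=O(\varepsilon)$ and $\|b_i\|_1=O(\varepsilon^2)$. Since $\|b_i\|_{4/3}^2\le\|b_i\|_1\|b_i\|_2$, we obtain $\|W\|_{4/3}=O(\varepsilon^{3/2})$.

Let $Z=U+Y$. By (3) and (10), $\|Z\|_4=O(\varepsilon)$. Hölder's inequality gives $\mathbb E\langle W,Z\rangle_H=o(\varepsilon^2)$.

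**Step 3. Excess risk.** Use convexity of $F$ at the point $\theta^*+Z$, and expand $F$ and $\nabla F$ there by Taylor's theorem. This gives

$$\mathcal E\ge\mathbb E\langle\delta_N,Z\rangle_H-\tfrac12\mathbb E|Z|_H^2-O(\varepsilon^3).$$

The vector $Y$ is centered given $\mathcal S$ and the first $r$ indices. Also, $\mathbb E|U|_H^2=d_*/n$ and $0\preceq P\preceq e^{-\lambda A}I$. Since $v_r^j$ is independent of $z_j$, Lemma 1(b) gives

$$\big|\mathbb E\langle P\delta_r,U\rangle_H\big|=\Big|\frac1n\sum_j\mathbb E\big\langle P(v_r-v_r^j),\nabla\ell(\theta^*;z_j)\big\rangle\Big|\le\frac{2G^2e^{-\lambda A}}{\lambda n}.$$

Combining these facts,

$$\mathcal E\ge\frac{d_*}{2n}+\frac12\mathbb E|Y|_H^2-\frac{3G^2e^{-\lambda A}}{\lambda n}-o(\varepsilon^2).$$

The inequality $1-x\ge e^{-x-x^2}$ on $[0,1/2]$ and (10) give $\|w_i\|_*\ge(1-o(1))\eta_if(u_i)$, uniformly over $i>r$. Since $f$ is decreasing, the Cauchy–Schwarz inequality yields

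$$\mathbb E|Y|_H^2=\Big(1-\frac1n\Big)\sum_{i>r}\|w_i\|_*^2\ge\frac{1-o(1)}N\Big(\int_0^Af\Big)^2.$$

Divide the bound on $\mathcal E$ by $d_*/(2n)+J_{\rm SGD}^2/(2N)$, take the lower limit, and let $A\to\infty$. □

### C.3 Proof of Theorem 3 and Corollary 1

**Step 1. Comparison of the constants.** For a layout, $p_T=1$ and $p_{-1}=0$ on $[0,\infty)$. The triangle inequality and Lemma 3 give

$$J_{\rm LA}=\sum_t\alpha_t\int_0^{s_t}\|\mathbb Ee_{u+X_t}\|_*\,du\le\sum_t\alpha_t\int_0^{s_t}\mathbb Ef(u+X_t)\,du=\int_0^\infty f=J_{\rm SGD}.$$

If some $\alpha_t<1$, then $X_0$ takes two values $x\neq x'$ with positive probability. The ratio $e_{u+x}(h)/e_{u+x'}(h)=e^{h(x'-x)}$ differs at distinct eigenvalues. On an anisotropic problem, the triangle inequality is therefore strict for $t=0$ and every $u$.

Applying (4) to $g(x)=e_x(h)$ shows that $\sum_t\alpha_t\int_0^{s_t}e_u\Pi_t\,du=1$. Hence $J_{\rm LA}\ge\|1\|_*$. Finally, by Cauchy–Schwarz,

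$$J_{\rm SGD}^2\le\frac1\lambda\int_0^\infty e^{\lambda u}f(u)^2du=\frac1\lambda\operatorname{tr}\big(H(2H-\lambda I)^{-1}\Sigma\big)\le\frac{\sigma^2}\lambda.$$

**Step 2. The schedule.** Fix $\gamma\in(0,1)$, and replace $s_0=\infty$ by a finite mass $A$. Define

$$r_t(u)=\alpha_t\|e_u\Pi_t\|_*,\qquad J_t=\int_0^{s_t}r_t,\qquad J'=\sum_{t=0}^TJ_t\le J_{\rm LA}.$$

Give loop $t$ a length $k_t=\lfloor(1-\gamma)NJ_t/J'\rfloor$. Use the remaining $N_0\ge\gamma N$ steps for a warm-up before loop $0$.

Choose $0=u_0<\dots<u_{k_t}=s_t$ so that $r_t$ has integral $J_t/k_t$ over each subinterval. Use the lengths $u_l-u_{l-1}$, in decreasing order of $l$, as the rates of loop $t$. Since $r_t$ is positive and continuous, the largest of these rates is $\bar\eta=O(1/N)$.

**Step 3. Excess risk.** By (5), step $l$ of loop $t$ has

$$\|w\|_*\le(u_l-u_{l-1})\,r_t(u_{l-1})\le e^{L\bar\eta}J_t/k_t.$$

Lemma 2, with $Q\le e^{-\lambda A}$, now gives $\rho=O(1/N)$ and

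$$\limsup_{N\to\infty}NV\le\frac{J_{\rm LA}^2}{1-\gamma}+\frac{2\kappa d_*e^{-2\lambda A}}\gamma.$$

Take $\gamma$ small and then $A$ large, and apply Theorem 1. This proves Theorem 3.

For Corollary 1, take any layout with $T\ge1$ and $\alpha_1=\dots=\alpha_T=\alpha$, and choose $\epsilon<J_{\rm SGD}^2-J_{\rm LA}^2$. Apply Theorem 2 to nearly optimal SGD schedules. As $N/n\le\nu$, the ratio of the risks has upper limit at most

$$\frac{\nu d_*+J_{\rm LA}^2+\epsilon}{\nu d_*+J_{\rm SGD}^2}<1.\qquad\square$$

## D Proof of the Results in Sec. 5

### D.1 Proof of Theorem 4

**Step 1. The weights.** Loop $t$ has mass $s_t=2^{T-t}/(mL)\le m/\lambda$. Its rates are $s_t\Delta_l$ for $l=k,\dots,1$, where

$$u_l=\frac{4^{l/k}-1}3,\qquad\Delta_l=u_l-u_{l-1}=(4^{1/k}-1)\Big(u_{l-1}+\frac13\Big)\le\frac4k.$$

Thus $\bar\eta\le4m/(\lambda k)\le1/(2L)$, and Lemma 2 gives $\rho\le C\kappa/k$.

Fix $h\in[\lambda,L]$, and let $x_t=2^{T-t}h/(mL)$ for $0\le t\le T$. The product $\Pi_t$ telescopes:

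$$\Pi_t(h)=\frac{1-e^{-x_t}}{x_t}\cdot\frac{x_T}{1-e^{-x_T}}\le\Big(1+\frac1m\Big)\frac{1-e^{-x_t}}{x_t}.$$

Since $x_0\ge mh/\lambda$, Lemma 2 bounds the contribution of the warm-up to $\sum_iw_i(h)^2$ by $2(1+1/m)^2/(m^2k)$.

By (5), step $l$ of loop $t$ has weight at most $\frac12(1+\frac1m)\Delta_le^{-x_tu_{l-1}}(1-e^{-x_t})$. We have $x_t\Delta_l\le4m\kappa/k$ and $4^{1/k}-1\le(2\log2)e^{m\kappa/k}/k$. Comparing the sum over $l$ with an integral, the $T$ loops contribute at most

$$\Big(1+\frac1m\Big)^2\frac{e^{9m\kappa/k}\log2}{2k}\int_0^1\Big(u+\frac13\Big)\sum_{j\in\mathbb Z}g_u(2^jx_T)\,du,\tag{11}$$

where $g_u(x)=e^{-2ux}(1-e^{-x})^2$.

**Step 2. The dyadic sum.** For $u>0$, the map $y\mapsto g_u(e^y)$ is a Schwartz function. For real $\omega\ne0$,

$$\int_0^\infty g_u(x)x^{\mathrm i\omega-1}dx=\Gamma(\mathrm i\omega)\big[(2u)^{-\mathrm i\omega}-2(2u+1)^{-\mathrm i\omega}+(2u+2)^{-\mathrm i\omega}\big].$$

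At $\omega=0$ the integral equals $\phi(u)=\log\frac{(2u+1)^2}{4u(u+1)}$.

Poisson summation involves the frequencies $\omega_r=2\pi r/\log2$, which satisfy $|\omega_r|\ge9|r|$. The identity $|\Gamma(\mathrm i\omega)|^2=\pi/(\omega\sinh\pi\omega)$ gives $|\Gamma(\mathrm i\omega_r)|\le e^{-14|r|}$ for $r\ne0$. Hence, for every $x>0$,

$$(\log2)\sum_jg_u(2^jx)\le\phi(u)+8\sum_{r\ge1}e^{-14r}\le\phi(u)+10^{-5}.$$

**Step 3. Excess risk.** Direct integration gives $\int_0^1\phi=\log\frac{27}{16}$ and $\int_0^1u\,\phi(u)\,du=\frac14\log\frac{27}{16}$. Since $\frac7{24}\log\frac{27}{16}+10^{-5}<0.1527$, the quantity (11) is at most $0.1527(1+1/m)^2e^{9m\kappa/k}/k$.

Adding the warm-up gives $\sum_iw_i(h)^2\le R/N$ for all $h$. So $V\le d_*R/N$, and Theorem 1 applies. The last claim follows from $T\sim\log_2\kappa$ and $0.1527/\log2<0.2204$. □

### D.2 Proof of Theorem 5

**Part 1.** Consider

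$$\ell(\theta;z)=\tfrac12\theta^\top H\theta-z^\top H^{1/2}\theta,\qquad z\text{ uniform on }\{\pm1\}^d.\tag{12}$$

Here $\Sigma=H$ and $d_*=d$. Let $H$ have eigenvalues $\lambda\kappa^{j/d}$ for $j=1,\dots,d$. As $d\to\infty$,

$$\frac{f(u)^2}d\longrightarrow\frac1{u^2\log\kappa}\int_{\lambda u}^{Lu}ye^{-2y}dy.$$

For $A/L\le u\le1/(A\lambda)$, the last integral is at least $c_A=\int_{1/A}^Aye^{-2y}dy$. For $\kappa>A^2$, Fatou's lemma gives

$$\liminf_{d\to\infty}\frac{J_{\rm SGD}^2}d\ge c_A\frac{(\log\kappa-2\log A)^2}{\log\kappa}.$$

Since $c_A\to1/4$, it suffices to take $A$, then $\kappa$, then $d$ large.

**Part 2.** Let $c=\log4$, so that $1-y\ge e^{-cy}$ on $[0,1/2]$. Use the notation of Lemma 3 with the enlarged masses $s_t=c\sum_{i\in I_t}\eta_i$. A step followed by enlarged mass $u$ within its loop has $w_i\ge\alpha_t\eta_ie_u\Pi_t$. The norm $\|e_u\Pi_t\|_*$ decreases in $u$, so

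$$\sqrt{NV}\ge\sum_i\|w_i\|_*\ge\frac1c\sum_{t=1}^T\alpha_t\int_0^{s_t}\|\mathbb Ee_{u+X_t}\|_*\,du.$$

Let $X_t'$ be an independent copy of $X_t$. Since $\langle e_a,e_b\rangle_*=f(\frac{a+b}2)^2$,

$$\|\mathbb Ee_{u+X_t}\|_*\ge\mathbb Ef\Big(u+\frac{X_t+X_t'}2\Big)\ge\mathbb E\Big[f\big(\tfrac32(u+X_t)\big)\,p_t(u+X_t)\Big].$$

The last step keeps only the event $X_t'\le u+X_t$. Now apply (4) and the inequality $\sum_tp_t(p_t-p_{t-1})\ge(1-p_0^2)/2$. This gives

$$\sqrt{NV}\ge\frac1{2c}\int_0^\infty f(3x/2)\big(1-p_0(x)^2\big)\,dx.$$

By Markov's inequality, $p_0(x)\le e^{\lambda x}\mathbb Ee^{-\lambda X_0}\le e^{\lambda x}P_0(\lambda)\to0$. Dominated convergence gives $\liminf NV\ge J_{\rm SGD}^2/(9c^2)$, and $9c^2<18$. □

### D.3 Proof of Theorem 6

**Part 1.** Loop $j$ has length $k=N_j-N_{j-1}\ge j^2$. Put $u_l=((\kappa+1)^{l/k}-1)/L$, and use the rates

$$u_l-u_{l-1}=\big((\kappa+1)^{1/k}-1\big)(u_{l-1}+1/L),\qquad l=k,\dots,1.$$

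They sum to $1/\lambda$ and are $O(j^{-2})$. Choose $j_0\ge6$ so that they are at most $1/L$ for $j\ge j_0$, and use rate zero in the earlier loops.

For $j\ge j_0$, loop $j$ contributes to $P_0$ a factor of at most $1-\frac6j(1-e^{-1})\le(1-1/j)^3$. If the run stops after loop $t$, then $P_j\le(j/t)^3$. Within loop $j$,

$$\sum_l(u_l-u_{l-1})^2h^2e^{-2hu_{l-1}}\le e^2\big((\kappa+1)^{1/k}-1\big)\int_0^\infty\Big(u+\frac1L\Big)h^2e^{-2hu}du\le\frac{C\log(2\kappa)}{j^2}.$$

Multiplying by $\alpha_j^2(j/t)^6$ and summing over $j$ gives $V\le Cd_*\log(2\kappa)/t^3$.

For the remainder, $P_0(\lambda)$ and $\max_iw_i(\lambda)$ are $O(t^{-3})$, and loop $j$ has total weight $O(j^2/t^3)$. Hence $q_{\rm out}=O(t^{-2})$. Applying this bound at the start of loop $j$ shows that $q_i=O(j^{-2})$ throughout that loop. So $\rho=O(t^{-2})=o(N_t^{-1/2})$, and Theorem 1 applies.

**Part 2.** Take (12) with $H=\operatorname{diag}(\lambda,L)$, so that $d_*=2$. Here $\zeta_i=b_i=0$, and (6) and (7) give $\mathcal E\ge V/4$ for $n\ge2$.

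Choose update times $M_1<M_2<\cdots$ with $M_r/M_{r-1}\to1+1/\kappa$. Let $\mu_r$ be the sum of the rates in $(M_{r-1},M_r]$. Let $V_r(h)=\sum_iw_i(h)^2$ for the run stopped at $M_r$, so that $V=V_r(\lambda)+V_r(L)$.

Since $\lambda\eta_i\le1/2$, we have $V_r(\lambda)\ge e^{-4\lambda\mu_r}V_{r-1}(\lambda)$. Also $V_r(\lambda)>0$ for large $r$, because the schedule is not identically zero. There are two cases.

- If $\mu_r\le1/(8L)$ for all large $r$, then $M_rV_r(\lambda)\to\infty$, because $(1+1/\kappa)e^{-1/(2\kappa)}>1$.
- Otherwise, for infinitely many $r$, the last $M_r-M_{r-1}$ steps carry total weight at least $1-e^{-1/8}$ at $h=L$. By Cauchy–Schwarz,

$$M_rV_r(L)\ge(1-e^{-1/8})^2(\kappa+1-o(1))\ge\kappa/75.$$

In both cases $\mathcal E\ge\kappa d_*/(600M_r)$ for infinitely many $r$. □
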